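\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[colorlinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\tl}{\mathtt{0}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sh}{\mathbin{\sqcup\!\sqcup}}
\newcommand{\Cg}{\widehat{\mathscr{C}}^{\alpha}_g}
\newcommand{\La}{\Lambda^{\alpha}_T}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}

\begin{document}
\title{The sharp rate of global approximation with robust signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
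Bayer, Pelizzari and Schoenmakers proved that linear functionals of the robust signature are dense in $L^p$ on the space of stopped $\alpha$-H\"older rough paths. We determine the rate of this approximation for bounded functionals that are Lipschitz in the uniform distance. For an explicit tensor normalization, the error at level $K$ is at most $K^{-\alpha/(1+\alpha)}$ times a polynomial in the rough-path norm, at every stopped path. One finite moment of sufficiently high order therefore gives this rate in $L^p$, uniformly in time. The rate is optimal in the worst case over functionals and measures, even under an exponential moment bound. For the standard normalization of Chevyrev and Oberhauser the same rate holds with time-dependent coefficients, while with constant coefficients there is in general no polynomial rate. We deduce bounds on the truncation error of signature methods for optimal stopping, under regularity and moment assumptions.
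\end{abstract}

\section{Introduction}

When the state process $X$ of a model has memory, prices, hedges and exercise rules depend on its whole past. For instance, regression methods for the optimal stopping problem
\[
y_0=\sup_{\tau}E[Z_\tau]
\]
have to approximate continuation values of the form $f(X|_{[0,t]})$. A natural basis for this task is the \emph{signature} of $(t,X_t)$, the family of its iterated integrals, truncated at some level $K$. Since the paths of $X$ do not stay in a compact set, one needs an approximation theory on the whole path space.

Bayer et al.\ \cite[Theorem 2.7]{BPS} gave such a result for the \emph{robust signature} of Chevyrev and Oberhauser \cite{CO}, which is obtained by dilating the signature into a ball. They showed that its linear functionals are dense in $L^p$ on the space of stopped $\alpha$-H\"older rough paths, for $1/\alpha\notin\mathbb N$ and finite measures carried by more regular paths. Schell and Alaifari \cite{SA} obtained a similar statement for paths of bounded variation. For the classical signature, $L^p$-density was later proved by Ceylan and Pr\"omel \cite{CP} under an exponential moment condition, building on Cuchiero et al.\ \cite{CST}, and by Chevyrev et al.\ \cite{CFL} when the expected signature has infinite radius of convergence. None of these theorems says how large $K$ must be.

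Rates are known in more special situations. Horvath et al.\ \cite{HSS} found the optimal $L^2$-rate for integrals $\sum_a\int h_a(t,X_t)\circ d\widehat X^a_t$ with smooth $h_a$, where $\widehat X$ is a time-augmented diffusion with bounded Lipschitz coefficients. Abi Jaber et al.\ \cite{ABPR} estimate the errors from truncating and discretizing signature expansions. Bayer and Kellermann \cite{BK} give rates in the sample size for kernel regression, also with robust signatures, when the target lies in the reproducing kernel Hilbert space. We know of no earlier rate in $K$ for general Lipschitz functionals under polynomial moment assumptions. This is the regime in which normalization is needed: the classical signature can fail to be dense although all moments are finite.

Our main result, Theorem \ref{thm:main}, provides such a rate. Let $S(\x)$ denote the signature of a stopped rough path $\x$. We construct a tensor normalization $\lambda_*$ with the following property. If $f$ is bounded, and Lipschitz for the uniform distance between the first $L$ levels of the signature path, then for each $K$ there is a linear functional $\ell$ of degree at most $K$ with
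\begin{equation}\label{eq:intro}
\big|f(\x)-\langle\lambda_*(S(\x)),\ell\rangle\big|\le C_f\,(1+|||\x|||_\alpha)^{\gamma}\,K^{-\alpha/(1+\alpha)}\quad\text{for all }\x,
\end{equation}
where $\gamma=\max\{L+\alpha,2/\alpha\}$. The approximants are uniformly bounded and do not depend on a measure. Integrating \eqref{eq:intro} gives the rate $K^{-\alpha/(1+\alpha)}$ in $L^p$, with the supremum over time inside the norm, as soon as the rough-path norm has a moment of order $p\gamma$. Any positive moment gives some polynomial rate. For $\lambda_*$ we also recover the density theorem of \cite{BPS}, for every $\alpha$ and every finite measure.

In Theorem \ref{thm:lower} we show that the rate is sharp up to constants in the worst case, even among measures with an exponential moment bound. Both theorems hold for a class of normalizations that contains the standard example of \cite{CO}, provided $\ell$ may depend on time, as it does in the Longstaff--Schwartz algorithm. For that example the proviso cannot be dropped, see Proposition \ref{prop:slow}, and this is why we introduce $\lambda_*$. We do not claim that the exponent $\gamma$ is optimal.

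In Section \ref{sec:stopping} we return to optimal stopping. We bound the truncation errors of the primal and dual methods of \cite{BPS}, assuming a moment bound and bounded H\"older continuation values or martingale integrands. Section \ref{sec:examples} treats two log-normal examples. In the second one, Bermudan options with bounded Lipschitz path-dependent payoffs in the Black--Scholes model, the primal truncation error is $O(K^{-\rho})$ for every $\rho<1/3$.

The proof reads a noisy discretization of the path off the robust signature, and averages $f$ over the noise. Recovering a discretized path from deep signature levels is the theme of signature inversion, see Lyons and Xu \cite{LX}. Our kernels follow the multivariate Jackson theorems of Newman and Shapiro \cite{NS} and Yudin \cite{Yu}. The idea of avoiding a logarithmic loss by sharing the degree among many coordinates appears in the work of Buhrman et al.\ \cite{BNRW} and Sherstov \cite{Sh} on noise-tolerant polynomials. The main difficulty here is to keep the approximant bounded on the whole path space, because the normalization does not control the H\"older norm, or even the supremum norm, of the dilated path.

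\subsection{Notation}

Fix $d,L\in\mathbb N$, $T>0$, $\alpha\in(0,1)$ and $\beta\in(0,1]$, and put
\[
\kappa:=\frac{\alpha}{1+\alpha}.
\]
Words are formed from the letters $\tl,\mathtt 1,\dots,\mathtt d$, where $\tl$ stands for time. We write $|w|$ for the length of a word, $\mathcal W_{\le K}$ for the span of the words of length at most $K$, and $\sh$ for the shuffle product. For a tensor series $\ba$ over $\R^{d+1}$ let $\|\ba\|^2=\sum_k|\ba^{(k)}|^2=\sum_w\langle\ba,w\rangle^2$, and let $\delta_s\ba=(s^k\ba^{(k)})_{k\geq0}$ be its dilation. The set of series with $\ba^{(0)}=1$ and $\|\ba\|<\infty$ is denoted by $\mathbf T_1$.

As in \cite[Remark 2.2]{BPS}, the elements of $\Cg([0,t])$ are the limits, in $\alpha$-H\"older rough-path distance, of canonical lifts of paths $(s,x_s)_{s\le t}$ with $x$ Lipschitz. For such an element $\x$, let $\x_{s,u}$ be its full signature over $[s,u]$, and put
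\[
R(\x):=1+|||\x|||_\alpha,\qquad |||\x|||_\alpha:=\max_{1\le k\le\lfloor1/\alpha\rfloor}\ \sup_{s<u}\frac{|\x^{(k)}_{s,u}|^{1/k}}{(u-s)^{\alpha}}.
\]
The identities
\begin{equation}\label{eq:alg}
\langle\x_{0,s},\ell\rangle\langle\x_{0,s},\ell'\rangle=\langle\x_{0,s},\ell\sh\ell'\rangle,\qquad
\langle\x_{0,s},\ell\tl\rangle=\int_0^s\langle\x_{0,u},\ell\rangle\,du
\end{equation}
hold for Lipschitz paths and pass to the limit. The factorial decay in Lyons' extension theorem \cite[Theorem 2.2.1]{Ly}, combined with Stirling's formula, gives a constant $C_0$ with
\begin{equation}\label{eq:decay}
|\x^{(k)}_{s,u}|\le\big(C_0R(\x)(u-s)^\alpha k^{-\alpha}\big)^k,\qquad k\ge1 .
\end{equation}
By Chen's relation it follows that
\begin{equation}\label{eq:holder}
|\langle\x_{0,u}-\x_{0,s},w\rangle|\le CR(\x)^L|u-s|^\alpha,\qquad 1\le|w|\le L .
\end{equation}
Here and below, $C$ and $c$ are positive constants that may change from line to line. They depend only on $d,L,T,\alpha,\beta$ and the normalization.

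\section{Global approximation rates with rough-path signatures}

\subsection{H\"older functionals of stopped rough paths}

The space of stopped rough paths is the disjoint union $\La=\bigcup_{t\in[0,T]}\Cg([0,t])$, with the final topology of the restriction map $(t,\x)\mapsto\x|_{[0,t]}$. It is Polish, see \cite[Section 2.1]{BPS}. For a finite Borel measure $\mu$ on $\Cg([0,T])$, we write $\widehat\mu$ for the image of $dt\otimes\mu$ under this map. An element $\x\in\La$ has a lifetime $t(\x)$ and a signature $S(\x):=\x_{0,t(\x)}$. Set
\[
Y^w_s(\x):=\langle\x_{0,s\wedge t(\x)},w\rangle,\qquad s\in[0,T],\quad 1\le|w|\le L,
\]
and define the continuous pseudometric
\[
d_L(\x,\x'):=|t(\x)-t(\x')|^\alpha+\sup_{s,w}|Y^w_s(\x)-Y^w_s(\x')| .
\]

\begin{definition}
For $f:\La\to\R$, let $\|f\|_{L,\beta}$ be the smallest $B$ such that $|f|\le B$ and $|f(\x)-f(\x')|\le B\,d_L(\x,\x')^\beta$ for all $\x,\x'$. The Banach space of functionals with finite norm is denoted by $\mathcal H_L^\beta$.
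\end{definition}

The space $\mathcal H^1_1$ contains the bounded Lipschitz functions of time, current value, running maximum and running integral. With $L=2$ one may add the L\'evy area.

\subsection{Admissible normalizations}

A \emph{tensor normalization} in the sense of \cite{CO} is a continuous injective map $\lambda(\ba)=\delta_{\Psi(\ba)}\ba$, with $\Psi>0$, from $\mathbf T_1$ into a bounded subset of $\mathbf T_1$. To obtain rates we ask that it does not shrink more than necessary.

\begin{definition}
A tensor normalization is \emph{admissible} if $\Psi\le1$ and there is $M_0>1$ such that $\|\lambda(\ba)\|\ge M_0$ whenever $\Psi(\ba)<1$. We fix $M\ge3$ with $\|\lambda(\ba)\|\le M$ for all $\ba$.
\end{definition}

For admissible $\lambda$ we have
\begin{equation}\label{eq:Psi}
\Psi(\ba)=1\ \text{ if }\|\ba\|<M_0,\qquad\qquad \Psi(S(\x))\ge c/R(\x)\ \text{ for all }\x\in\La .
\end{equation}
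The first claim follows from $\|\lambda(\ba)\|\le\|\ba\|$. For the second, if $\Psi=\Psi(S(\x))<1$, then \eqref{eq:decay} gives $M_0^2\le\sum_{k\ge0}(C_0T^\alpha R(\x)\Psi)^{2k}$, which bounds $R(\x)\Psi$ from below.

\begin{example}\label{ex:CO}
The standard example of \cite{CO} is defined by $\|\lambda(\ba)\|^2=\psi(\|\ba\|^2)$, where for some $A_0>1$ and $b_0>0$
\[
\psi(u)=u\ \ (u\le A_0),\qquad \psi(u)=A_0+A_0^{1+b_0}\big(A_0^{-b_0}-u^{-b_0}\big)/b_0\ \ (u>A_0).
\]
It is admissible with $M_0^2=A_0$.
\end{example}

The next normalization is designed so that the dilation factor can be recovered in a stable way from the normalized series.

\begin{lemma}
For every $\ba\in\mathbf T_1$ there is a unique $\Psi_*(\ba)\in(0,1]$ such that $\lambda_*(\ba):=\delta_{\Psi_*(\ba)}\ba$ satisfies
\begin{equation}\label{eq:star}
\Psi_*(\ba)=1-\big(\|\lambda_*(\ba)\|^2-2\big)^+ .
\end{equation}
The map $\lambda_*$ is an admissible tensor normalization, and $\|\lambda_*(\ba)\|^2\le3$.
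\end{lemma}

\begin{proof}
The map $(s,\ba)\mapsto\delta_s\ba$ is continuous on $[0,1]\times\mathbf T_1$, and hence so is $\Phi(s,\ba):=s+(\|\delta_s\ba\|^2-2)^+$. We have $\Phi(0,\ba)=0$, $\Phi(1,\ba)\ge1$, and $\Phi(s,\ba)-\Phi(s',\ba)\ge s-s'$ for $s\ge s'$. Thus $\Phi(\cdot,\ba)=1$ has a unique solution $\Psi_*(\ba)$, and $|\Psi_*(\ba')-\Psi_*(\ba)|\le|\Phi(\Psi_*(\ba),\ba')-1|\to0$ as $\ba'\to\ba$. By \eqref{eq:star}, $\lambda_*(\ba)$ determines $\Psi_*(\ba)$ and therefore $\ba$. The same identity gives $\|\lambda_*(\ba)\|^2\le3$, and $\|\lambda_*(\ba)\|^2>2$ if $\Psi_*(\ba)<1$.
\end{proof}

We consider linear functionals with constant and with time-dependent coefficients:
\begin{align*}
\mathcal L^\lambda_K&:=\big\{\x\mapsto\langle\lambda(S(\x)),\ell\rangle:\ \ell\in\mathcal W_{\le K}\big\},\\
\widetilde{\mathcal L}^\lambda_K&:=\big\{\x\mapsto\langle\lambda(S(\x)),\ell_{t(\x)}\rangle:\ [0,T]\ni t\mapsto\ell_t\in\mathcal W_{\le K}\text{ Borel}\big\}.
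\end{align*}
Dilations preserve the shuffle identity, so $\mathcal L^\lambda_K\cdot\mathcal L^\lambda_{K'}\subseteq\mathcal L^\lambda_{K+K'}$.

\subsection{A Jackson theorem for robust signatures}

\begin{theorem}\label{thm:main}
Consider either of the following settings.
\begin{itemize}
\item[(a)] $\lambda=\lambda_*$, $\mathcal V_K=\mathcal L^{\lambda}_K$ and $\gamma=\max\{L+\alpha,2/\alpha\}$.
\item[(b)] $\lambda$ is any admissible normalization, $\mathcal V_K=\widetilde{\mathcal L}^\lambda_K$ and $\gamma=L+\alpha$.
\end{itemize}
For every $f$ with $\|f\|_{L,\beta}\le1$ and every $K\ge1$ there is $f_K\in\mathcal V_K$ with $|f_K|\le1$ and
\begin{equation}\label{eq:main}
|f(\x)-f_K(\x)|\le C\big(R(\x)^\gamma K^{-\kappa}\big)^\beta\qquad\text{for all }\x\in\La .
\end{equation}
\end{theorem}

We first record what this means in $L^p$.

\begin{corollary}\label{cor:Lp}
Let $\mu$ be a finite Borel measure on $\Cg([0,T])$ and $1\le p<\infty$.
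\begin{itemize}
\item[(i)] With $f$ and $f_K$ as in Theorem \ref{thm:main}, and $0<m\le p\beta\gamma$,
\[
\Big(\int\sup_{t\le T}\big|(f-f_K)(\x|_{[0,t]})\big|^p\,\mu(d\x)\Big)^{1/p}\le C\Big(\int R^m\,d\mu\Big)^{1/p}K^{-\kappa m/(p\gamma)} .
\]
In particular, a finite moment of order $p\beta\gamma$ gives the rate $K^{-\beta\kappa}$.
\item[(ii)] Without any moment assumption, $\bigcup_K\mathcal L^{\lambda_*}_K$ is dense in $L^p(\La,\widehat\mu)$.
\end{itemize}
\end{corollary}

\begin{proof}
For (i), use $R(\x|_{[0,t]})\le R(\x)$, $|f-f_K|\le2$, and $\min\{1,u^\beta\}\le u^{m/(p\gamma)}$ for $u\ge0$. For (ii), take $L=\lfloor1/\alpha\rfloor$. Then $d_L$ is a continuous metric on the Polish space $\La$, so by the Lusin--Souslin theorem it generates the same Borel sets. Hence $\mathcal H^1_L$ is dense in $L^p(\widehat\mu)$, and we conclude by \eqref{eq:main} and dominated convergence.
\end{proof}

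Part (ii) can also be obtained from \cite[Lemma 2.6]{CFL}. We state it to show that the qualitative theorem is contained in \eqref{eq:main}.

We now prepare the proof of Theorem \ref{thm:main}. Let $\lambda$ be admissible, let $0<h\le h_0$ for a sufficiently small constant $h_0$, and set
\[
\eps:=h^{1+\alpha},\qquad n:=\lfloor M/h\rfloor .
\]
Fix an integer $r$ with $(2r-1)\alpha\ge3$, and let $\mathcal I$ be the set of words of length at most $L$, including the empty word $\emptyset$. We shall cut the dilated path into cells of length about $h$, and measure its integral over each cell with accuracy $\eps$. This locates the path with accuracy $\eps/h=h^\alpha$, and it will cost degree $C/\eps$.

For $\x\in\La$ write $\Psi=\Psi(S(\x))$ and $\bar t=\Psi\,t(\x)$, and define
\[
\z_u:=\delta_\Psi\x_{0,u/\Psi},\qquad z_u:=(\langle\z_u,w\rangle)_{w\in\mathcal I}\in\R^{\mathcal I},\qquad u\in[0,\bar t\,].
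\]
By a change of variables, $\z$ satisfies both identities in \eqref{eq:alg}, and $\z_{\bar t}=\lambda(S(\x))$. So $\bar t=\langle\z_{\bar t},\tl\rangle\le M$. Similarly, $\int_0^{\bar t}|z_u|^4du$ is a fixed element of $\mathcal L^\lambda_{4L+1}$, and is therefore bounded by a constant $C_1^4$.

For $1\le N\le n$ let $\Delta_N(s)=\{0<\theta_1<\dots<\theta_N<s\}$, with the convention $\theta_0=0$. For $\theta\in\Delta_N(\bar t)$ define the cell integrals
\[
y(\theta)=(y_j(\theta))_{j\le N},\qquad y_j(\theta):=\int_{\theta_{j-1}}^{\theta_j}z_u\,du .
\]
Note that $y_j^\emptyset(\theta)=\theta_j-\theta_{j-1}$. By H\"older's inequality, $y(\theta)$ lies in the set $\mathcal Y_N$ of all $y\in(\R^{\mathcal I})^N$ such that
\[
y_j^\emptyset\ge0,\qquad\sum_{j}y_j^\emptyset\le M,\qquad\sum_{j\in J}|y_j|\le C_1\Big(\sum_{j\in J}y_j^\emptyset\Big)^{3/4}\ \text{ for all }J\subseteq\{1,\dots,N\}.
\]
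We call $y\in\mathcal Y_N$ \emph{regular} if $\max_jy_j^\emptyset\le2h$.

\begin{lemma}\label{lem:alg}
If $P$ is a real polynomial of degree at most $k$ on $(\R^{\mathcal I})^N$, then $\x\mapsto\int_{\Delta_N(\bar t)}P(y(\theta))\,d\theta$ belongs to $\mathcal L^\lambda_{N+(L+1)k}$.
\end{lemma}

\begin{proof}
We have $y_j^w(\theta)=\langle\z_{\theta_j},w\tl\rangle-\langle\z_{\theta_{j-1}},w\tl\rangle$. By the shuffle identity, $P(y(\theta))$ is therefore a finite sum of products $\prod_{j=1}^N\langle\z_{\theta_j},\ell_j\rangle$, with $\ell_j$ independent of $\x$ and $\sum_j\deg\ell_j\le(L+1)k$. Put $\ell'_0=\emptyset$ and $\ell'_j=(\ell'_{j-1}\sh\ell_j)\tl$. By \eqref{eq:alg} and induction, the integral of such a product is $\langle\z_{\bar t},\ell'_N\rangle$.
\end{proof}

The next lemma pins the points $\theta_j$ to the grid $h\mathbb N$ by a polynomial weight. To prevent the timing errors from accumulating, we link the points along a binary indexed tree, as in Fenwick \cite{Fe}. Let
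\[
\Theta_N:=\{\theta\in\R^N:\ |\theta_j-jh|\le h/4\text{ for all }j\}.
\]

\begin{lemma}\label{lem:clock}
For $1\le N\le n$ there are a probability density $D$ on $\R^N$ and a real polynomial $\widetilde D$ of degree at most $C/\eps$ such that
\[
\int_{\Theta_N}D\,d\theta\ge1-Ch,\qquad\int_{\Delta_N(M)}|D-\widetilde D|\,d\theta\le h .
\]
\end{lemma}

\begin{proof}
Let $\eta_1,\dots,\eta_N$ be independent with density $\phi(u)=c_r(\sin u/u)^{2r}$. Then $P(|\eta_j|>u)\le Cu^{1-2r}$, and $|\phi(\zeta)|\le c_re^{2r|\operatorname{Im}\zeta|}$ for $\zeta\in\mathbb C$. Let $b$ be the number of binary digits of $n$, and $\sigma=b\eps$. For $j\ge1$, let $j^-$ be $j$ minus the largest power of two dividing $j$. Define $\theta_0=0$ and
\[
\theta_j=\theta_{j^-}+(j-j^-)h+\sigma\eta_j .
\]
This random vector has the density
\[
D(\theta)=\prod_{j=1}^N\frac1\sigma\,\phi\Big(\frac{\theta_j-\theta_{j^-}-(j-j^-)h}{\sigma}\Big).
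\]
The map $j\mapsto j^-$ reaches $0$ in at most $b$ steps, so $|\theta_j-jh|\le b^2\eps\max_i|\eta_i|$. Since $b\le C\log(1/h)$ and $(2r-1)\alpha\ge3$,
\[
P(\theta\notin\Theta_N)\le Cn(4b^2h^\alpha)^{2r-1}\le Ch .
\]

For each $k\in\{0,\dots,b-1\}$, the intervals $(j^-,j]$ of length $2^k$ are disjoint. Hence $\sum_j(\theta_j-\theta_{j^-})\le bM$ for $\theta\in\Delta_N(M)$. The function $D$ is entire, and for such $\theta$ and $|\zeta|=2$ we get
\[
|D(\zeta\theta)|\le(c_r/\sigma)^N\exp(4rbM/\sigma)\le e^{C/\eps},
\]
because $n\log(1/\eps)\le C/\eps$. By Cauchy's estimate, the homogeneous part of degree $k$ in the Taylor series of $D$ at $0$ is bounded by $2^{-k}e^{C/\eps}$ on $\Delta_N(M)$. This simplex has volume at most $e^M$. So we can take for $\widetilde D$ the Taylor polynomial whose degree is a sufficiently large multiple of $1/\eps$.
\end{proof}

To measure all cell integrals at once, we need to approximate plane waves. A plain Taylor expansion on $\mathcal Y_N$ would require a degree proportional to the largest frequency, and this would spoil the rate. We use instead that large frequencies occur in few cells only.

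\begin{lemma}\label{lem:wave}
Fix a constant $C_2$, and let $\Xi=\{\xi\in(\R^{\mathcal I})^N:\sum_j|\xi_j|^8\le C_2n\}$, where $1\le N\le n$. There are complex polynomials $E_\xi$, $\xi\in\Xi$, of degree at most $C/\eps$, whose coefficients are bounded Borel functions of $\xi$, such that
\[
|E_\xi(y)|\le1+Ch\ \text{ for }y\in\mathcal Y_N,\qquad|E_\xi(y)-e^{-\ii\xi\cdot y/\eps}|\le Ch\ \text{ for regular }y .
\]
\end{lemma}

\begin{proof}
Let $J_0=\{j:|\xi_j|\le1\}$ and $J_q=\{j:2^{q-1}<|\xi_j|\le2^q\}$ for $q\ge1$. Then $|J_q|\le Cn2^{-8q}$. Fix $q$ with $J_q\neq\varnothing$, so that $2^{8q}\le Cn$, and consider the linear forms
\[
U=\sum_{j\in J_q}y_j^\emptyset,\qquad V_q=-\frac1\eps\sum_{j\in J_q}\xi_j\cdot y_j .
\]
On $\mathcal Y_N$ we have $0\le U\le M$ and $|V_q|\le C_12^qU^{3/4}/\eps$. For regular $y$ we also have $U\le C_32^{-8q}$, with a constant $C_3$.

Let $k=\max\{1,\lfloor c_12^{4q}\rfloor\}$, where $c_1^2=M/(48C_3)$. Write $U=M\sin^2\varphi$ with $\varphi\in[0,\pi/2]$, and set
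\[
\omega:=\Big(\frac{\sin k\varphi}{k\sin\varphi}\Big)^2=\Big(\frac1k\sum_{l=0}^{k-1}\cos\big((k-1-2l)\varphi\big)\Big)^2 .
\]
This is a polynomial of degree $k-1$ in $U$, and
\[
1-\frac{3(k-1)^2U}{M}\le1-(k-1)^2\varphi^2\le\omega\le\min\Big\{1,\frac{M}{k^2U}\Big\}.
\]
The lower bound gives $\omega\ge15/16$ for regular $y$. The upper bound gives $\omega U^{3/4}\le Ck^{-3/2}\le C2^{-6q}$, and hence $\omega|V_q|\le C_42^{-5q}/\eps$ on $\mathcal Y_N$, with a constant $C_4$.

Put $m=m_q=\lceil8eC_42^{-5q}/\eps\rceil$ and
\[
\chi:=\sum_{l=m}^{2m}\binom{2m}{l}\omega^l(1-\omega)^{2m-l},\qquad E^{(q)}:=\chi\sum_{l=0}^{m-1}\frac{(\ii V_q)^l}{l!}.
\]
On $\mathcal Y_N$ we have $0\le\chi\le1$, $\chi\le(4\omega)^m$ and $1-\chi\le(4(1-\omega))^m$. Therefore
\[
|E^{(q)}-\chi e^{\ii V_q}|\le\frac{(4\omega|V_q|)^m}{m!}\le\Big(\frac{4e\,\omega|V_q|}{m}\Big)^m\le2^{-m}.
\]
It follows that $|E^{(q)}|\le1+2^{-m}$ on $\mathcal Y_N$, and $|E^{(q)}-e^{\ii V_q}|\le2^{1-m}$ for regular $y$.

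Since $2^{8q}\le Cn$, we have $2^{-5q}/\eps\ge ch^{-3/8}$. Thus $\deg E^{(q)}\le2mk\le C2^{-q}/\eps$. Moreover, the sum of $2^{-m_q}$ over the at most $n$ nonempty classes is at most $Ch$. The product $E_\xi:=\prod_qE^{(q)}$ over these classes therefore has the required degree and satisfies both estimates. Its coefficients are polynomials in $\xi$ on each of the finitely many bounded Borel sets on which the partition $(J_q)$ is constant.
\end{proof}

\begin{lemma}\label{lem:kernel}
For $1\le N\le n$ there is a function $G(v,y)\ge0$ on $(\R^{\mathcal I})^N\times(\R^{\mathcal I})^N$, which is a polynomial in $y$ of degree at most $C/\eps$ with real coefficients in $L^1(dv)$, such that
\begin{align*}
\int G(v,y)\,dv&\le1+Ch&&\text{for }y\in\mathcal Y_N,\\
\int_{\{\max_j|v_j-y_j|\le\eps\}}G(v,y)\,dv&\ge1-Ch&&\text{for regular }y .
\end{align*}
\end{lemma}

\begin{proof}
Fix a smooth function $H_1$ supported in the unit ball of $\R^{\mathcal I}$ with $\|H_1\|_{L^2}=1$. Let $H(v)=\prod_jH_1(v_j)$, and let $\widehat H$ be its unitary Fourier transform. Under the probability density $|\widehat H|^2$, the vectors $\xi_j$ are independent, with a fixed law that has all moments. Take $C_2=1+E|\xi_1|^8$ in Lemma \ref{lem:wave}. Chebyshev's inequality gives $\int_{\Xi^c}|\widehat H|^2\le CN/n^2\le Ch$.

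Let $H_y$ be the inverse Fourier transform of $\xi\mapsto1_\Xi(\xi)\widehat H(\xi)E_\xi(y)$, and define
\[
G(v,y):=\eps^{-N|\mathcal I|}\,|H_y(v/\eps)|^2 .
\]
As $H_y$ is a polynomial in $y$ with coefficients in $L^2$, the function $G$ has the stated form. The first estimate follows from Plancherel's theorem. For regular $y$, Plancherel's theorem also yields
\[
\big|\langle H_y,H(\cdot-y/\eps)\rangle_{L^2}\big|=\Big|\int_\Xi|\widehat H(\xi)|^2E_\xi(y)e^{\ii\xi\cdot y/\eps}\,d\xi\Big|\ge1-Ch .
\]
By the Cauchy--Schwarz inequality, the $L^2$-norm of $H_y$ on the support of $H(\cdot-y/\eps)$ is at least $1-Ch$. This gives the second estimate.
\end{proof}

We combine these lemmas as follows. If $\bar t\ge(N+1)h$, then $\Theta_N\subseteq\Delta_N(\bar t)$, and the gaps of any $\theta\in\Theta_N$ lie in $[h/2,3h/2]$. In this case we call $v\in(\R^{\mathcal I})^N$ a \emph{record} of $\x$ if $\max_j|v_j-y_j(\theta)|\le\eps$ for some $\theta\in\Theta_N$.

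\begin{proposition}\label{prop:read}
Let $1\le N\le n$, and let $g:(\R^{\mathcal I})^N\to[-1,1]$ be Borel. There is a linear functional $F_g$ of $\lambda(S(\x))$, of degree at most $C/\eps$, such that $|F_g|\le1+Ch$ on $\La$, and
\[
|F_g(\x)-a|\le Ch+\sup\{|g(v)-a|:\ v\text{ is a record of }\x\}
\]
for all $a\in[-1,1]$ and all $\x$ with $\bar t\ge(N+1)h$.
\end{proposition}

\begin{proof}
Define
\[
F_g(\x):=\int_{\Delta_N(\bar t)}\widetilde D(\theta)\int g(v)\,G(v,y(\theta))\,dv\,d\theta .
\]
Since $\theta_j=\sum_{i\le j}y_i^\emptyset(\theta)$ and $N\le C/\eps$, Lemma \ref{lem:alg} gives the claim on the degree. Replacing $\widetilde D$ by $D$ changes the value by at most $Ch$. After this replacement, $g$ is integrated against a nonnegative measure in $(\theta,v)$ of total mass at most $1+Ch$. If $\bar t\ge(N+1)h$, then $y(\theta)$ is regular for $\theta\in\Theta_N$. By Lemmas \ref{lem:clock} and \ref{lem:kernel}, the set $\{\theta\in\Theta_N,\ \max_j|v_j-y_j(\theta)|\le\eps\}$ then has mass at least $1-Ch$.
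\end{proof}

The last lemma is a classical use of Jackson's kernel. It will select the number of cells and the dilation factor.

\begin{lemma}\label{lem:part}
There are polynomials $P_0,\dots,P_n$ of degree at most $Ch^{-1-\alpha/2}$ such that, for $u\in[0,M]$,
\[
P_i(u)\ge0,\qquad\sum_iP_i(u)=1,\qquad\sum_{i:\,|ih-u|>2h}P_i(u)\le Ch .
\]
\end{lemma}

\begin{proof}
Let $k=\lceil h^{-1-\alpha/2}\rceil$, and let $\mathcal J(\varphi)$ be the multiple of $(\sin(k\varphi/2)/\sin(\varphi/2))^{2r}$ with integral one over a period. It is an even trigonometric polynomial of degree less than $rk$, and $\mathcal J(\varphi)\le Ck^{1-2r}|\varphi|^{-2r}$ on $[-\pi,\pi]$. With $u(\varphi)=M(1+\cos\varphi)/2$, set
\[
P_i(u(\varphi)):=\int_{-\pi}^{\pi}1_{\{\lfloor u(\varphi')/h\rfloor=i\}}\,\mathcal J(\varphi'-\varphi)\,d\varphi' .
\]
The right-hand side is an even trigonometric polynomial in $\varphi$, and hence a polynomial in $u(\varphi)$. An index with $|ih-u(\varphi)|>2h$ involves only points $\varphi'$ at circular distance at least $2h/M$ from $\varphi$. Their total weight is at most $C(kh)^{1-2r}\le Ch$.
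\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $t=t(\x)$ and $R=R(\x)$. We call $\x$ \emph{moderate} if $R^\gamma h^\alpha\le c_0$, where $c_0\le1$ is a small constant. In this case $Rh\le c_0$, and by \eqref{eq:Psi} we may assume that $\Psi\ge6h$.

\emph{Step 1: the dilation factor.} We construct a linear functional $Q$ of $\lambda(S(\x))$, with degree at most $Ch^{-\alpha/2}$ and values in $[0,M]$, and a $1$-Lipschitz function $\Gamma$, such that
\begin{equation}\label{eq:Q}
|\Gamma(Q(\x))-\Psi|\le h\qquad\text{for moderate }\x .
\end{equation}
In setting (b) we work at a fixed lifetime $t>0$, since there is only one path with lifetime $0$. We take $Q=\langle\lambda(S(\x)),\tl\rangle/t=\Psi$ and $\Gamma(u)=u$. This is the only place where $t$ enters the coefficients, which will thus be polynomials in $1/t$.

In setting (a), let $k=\lceil h^{-\alpha/2}\rceil$ and
\[
Q=\sum_{|w|\le k}\langle\lambda_*(S(\x)),w\sh w\rangle=\sum_{j\le k}\big|\lambda_*(S(\x))^{(j)}\big|^2\in[1,3],\qquad\Gamma(u)=1-(u-2)^+ .
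\]
For moderate $\x$ we have $R\le c_0^{\alpha/2}k^\alpha$, because $\gamma\ge2/\alpha$. If $c_0$ is small, then \eqref{eq:decay} gives $|S(\x)^{(j)}|\le2^{-j}$ for $j>k$. By \eqref{eq:star}, $|\Gamma(Q)-\Psi|\le4^{-k}\le h$.

\emph{Step 2: the approximant.} Consider the space of all pairs $(t,Y)$, where $t\ge0$ and $Y=(Y^w_s)$ is a bounded family indexed by $s\in[0,T]$ and $1\le|w|\le L$. Equip it with the metric $|t-t'|^\alpha+\sup_{s,w}|Y^w_s-Y'^w_s|$. The functional $f$ is a function of $(t(\x),Y(\x))$. By McShane's extension and truncation at $\pm1$, we extend it to this space with the same bound and H\"older constant.

For $i,i'\in\{0,\dots,n\}$ put $N=(i-3)^+$ and $\widehat\Psi=\max\{h,\Gamma(i'h)\}$. If $N=0$, let $F_{ii'}$ be the constant $f(0,0)$. If $N\ge1$, define for $v\in(\R^{\mathcal I})^N$
\[
\hat t=\frac{Nh}{\widehat\Psi},\qquad\widehat Y^w_s(v)=\widehat\Psi^{-|w|}\frac{v^w_{j(s)}}{\max\{v^\emptyset_{j(s)},h/2\}},\qquad j(s)=\min\big\{N,\lfloor\widehat\Psi s/h\rfloor+1\big\},
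\]
and let $F_{ii'}$ be the functional of Proposition \ref{prop:read} for the continuous function $g(v)=f(\hat t,\widehat Y(v))$. Finally, set
\[
F:=\sum_{i,i'=0}^nP_i(\bar t)\,P_{i'}(Q)\,F_{ii'} .
\]
This is a linear functional of $\lambda(S(\x))$. Its degree is at most $Ch^{-1-\alpha/2}h^{-\alpha/2}+C/\eps\le C_5/\eps$, and $|F|\le1+C_6h$ at every path, for suitable constants $C_5$ and $C_6$.

\emph{Step 3: the error at a moderate path.} By Lemma \ref{lem:part}, up to an error $Ch$ we only need to consider indices with $|ih-\bar t|\le2h$ and $|i'h-Q|\le2h$. For these, the definition of $N$ and \eqref{eq:Q} give
\begin{equation}\label{eq:close}
0\le\bar t-Nh\le5h,\qquad|\widehat\Psi-\Psi|\le3h\le\Psi/2 .
\end{equation}
Recall that $1/\Psi\le CR$. If $N=0$, then $t\le CRh$, and by \eqref{eq:holder} the point $(t,Y(\x))$ is within $CR^{L+\alpha}h^\alpha$ of $(0,0)$.

Let $N\ge1$. Then $\bar t\ge(i-2)h=(N+1)h$, and \eqref{eq:close} yields $|\hat t-t|=|Nh-\widehat\Psi t|/\widehat\Psi\le CRh$. Let $v$ be a record of $\x$, with associated $\theta\in\Theta_N$ and $y=y(\theta)$. Fix $s$ and $w$, and write $j=j(s)$. The number $\bar Y:=\Psi^{-|w|}y^w_j/y^\emptyset_j$ is the mean of $\langle\x_{0,\cdot},w\rangle$ over $[\theta_{j-1}/\Psi,\theta_j/\Psi]$. By \eqref{eq:close} we have $|jh-\Psi(s\wedge t)|\le(5+3T)h$, so this interval lies within $CRh$ of $s\wedge t$. From \eqref{eq:holder} we obtain
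\[
|\bar Y|\le CR^L,\qquad|\bar Y-Y^w_s(\x)|\le CR^L(Rh)^\alpha .
\]
Since $y^\emptyset_j\ge h/2$ and $|v_j-y_j|\le\eps$,
\[
\Big|\Psi^{-|w|}\frac{v_j^w}{\max\{v_j^\emptyset,h/2\}}-\bar Y\Big|\le\frac{2\eps}{h}\big(\Psi^{-|w|}+|\bar Y|\big)\le CR^Lh^\alpha .
\]
Moreover, $|(\Psi/\widehat\Psi)^{|w|}-1|\le CRh\le C(Rh)^\alpha$. Altogether, $(\hat t,\widehat Y(v))$ is within $CR^{L+\alpha}h^\alpha$ of $(t,Y(\x))$. Proposition \ref{prop:read} with $a=f(\x)$ now gives
\[
|F(\x)-f(\x)|\le Ch+C(R^{L+\alpha}h^\alpha)^\beta\le C(R^\gamma h^\alpha)^\beta .
\]

\emph{Step 4: conclusion.} Choose $h=(C_5/K)^{1/(1+\alpha)}$. If $h>h_0$, then $K$ is bounded and $f_K=0$ works. Otherwise, let $f_K=F/(1+C_6h)$. Then $f_K\in\mathcal V_K$ and $|f_K|\le1$, and \eqref{eq:main} holds at moderate paths by Step 3. At all other paths, $|f-f_K|\le2\le C(R^\gamma h^\alpha)^\beta$.
\end{proof}

\subsection{Optimality of the rate}

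For $f\in\mathcal H^\beta_1$ and a finite measure $\mu$, define the best approximation error
\[
\mathcal E_K(f,\mu):=\inf\big\{\|f-g\|_{L^1(\widehat\mu)}:\ g\in\widetilde{\mathcal L}^\lambda_K\big\}.
\]
This uses the smallest of our function classes, the weakest of our norms and the larger of the two approximation spaces. A lower bound for $\mathcal E_K$ therefore applies to every $L$ and $p$, and to both settings of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:lower}
Let $\lambda$ be admissible. There are constants $c,C>0$ such that the following holds, where $\mathcal P$ is the set of probability measures $\mu$ that are carried by lifts of Lipschitz paths and satisfy $\int\exp(R^{1/\alpha})\,d\mu\le C$.
\begin{itemize}
\item[(i)] For every $K\ge1$ there are $\mu_K\in\mathcal P$ and $f$ with $\|f\|_{1,\beta}\le1$ such that $\mathcal E_K(f,\mu_K)\ge cK^{-\beta\kappa}$.
\item[(ii)] For every positive sequence $a_K=o(K^{-\beta\kappa})$ there are $\mu\in\mathcal P$ and $f\in\mathcal H^\beta_1$, both independent of $K$, such that $\limsup_K\mathcal E_K(f,\mu)/a_K=\infty$.
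\end{itemize}
\end{theorem}

The proof rests on the fact, familiar from Minsky and Papert \cite{MP}, that the parity of $n$ signs is orthogonal to all polynomials of degree less than $n$.

\begin{proof}
We only use paths that move in the first space coordinate. For a scalar Lipschitz path $x$ and a word $w=\mathtt1^{b_0}\tl\mathtt1^{b_1}\tl\cdots\tl\mathtt1^{b_l}$,
\[
\langle\x_{s,u},w\rangle=\int_{s<v_1<\dots<v_l<u}\ \prod_{i=0}^l\frac{(x_{v_{i+1}}-x_{v_i})^{b_i}}{b_i!}\,dv,\qquad v_0=s,\quad v_{l+1}=u .
\]
Summing over all words of length $k$, we find
\begin{equation}\label{eq:scalar}
|\x^{(k)}_{s,u}|\le\big(u-s+\operatorname{osc}_{[s,u]}x\big)^k .
\end{equation}

Fix $a>0$ with $2a\le T$ and $\sum_{k\ge0}(4a)^{2k}<M_0^2$. For an integer $n$ to be chosen, let $e_j$ be the symmetric tent function of height $a$ on $[(j-1)a/n,ja/n]$, and let $s_j$ be the midpoint of this interval. For $y\in[-1,1]^n$, let $\x^y$ be the time-augmented lift of $\sum_{j=1}^ny_je_j$. By \eqref{eq:scalar},
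\[
R(\x^y)\le C_7\big(1+n^\alpha\max\nolimits_j|y_j|\big)
\]
with a constant $C_7\ge1$. By \eqref{eq:scalar} and \eqref{eq:Psi}, the normalization acts trivially on the signature of $\x^y|_{[0,t]}$ for $t\le2a$. For such $t$ and any $g\in\widetilde{\mathcal L}^\lambda_K$, the function $g_t(y):=g(\x^y|_{[0,t]})$ is therefore a polynomial of degree at most $K$.

Put $A=(2C_7)^{1/\alpha}$, $B=e^{A+2}$ and $n=\lceil(BK)^{1/(1+\alpha)}\rceil$. Let $\sigma$ be uniform on $\{-1,1\}^n$. Independently, let $\rho=n^{-\alpha}$ with probability $1-e^{-An}$, and otherwise let $\rho=\cos\varphi$ with $\varphi$ uniform on $[0,\pi]$. The law $\mu_K$ of $\x^{\rho\sigma}$ satisfies $\int\exp(R^{1/\alpha})\,d\mu_K\le e^A+1$.

The function $\Pi(u)=\operatorname{sgn}(u_1\cdots u_n)\min\{1,|u_1|,\dots,|u_n|\}$ is continuous, and $1$-Lipschitz for the maximum norm on each orthant, hence on $\R^n$. Thus
\[
f(\x):=\tfrac12\operatorname{sgn}(\Pi(u))\,|\Pi(u)|^\beta,\qquad u=\big(Y^{\mathtt1}_{s_j}(\x)\big)_{j\le n},
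\]
satisfies $\|f\|_{1,\beta}\le1$. For $t\ge a$ and $y=n^{-\alpha}\sigma$ we have $f(\x^y|_{[0,t]})=\frac12(an^{-\alpha})^\beta\sigma_1\cdots\sigma_n$.

Fix $t\in[a,2a]$, and suppose that $\mathrm{err}_t:=\int|f-g|(\x|_{[0,t]})\,\mu_K(d\x)\le1$. Consider the polynomial
\[
P(\zeta):=E\big[\sigma_1\cdots\sigma_n\,g_t(\zeta\sigma)\big],
\]
which has degree at most $K$. A monomial of $g_t$ contributes only if all its $n$ exponents are odd, so $P$ is divisible by $\zeta^n$. Our assumption gives $\frac1\pi\int_0^\pi|P(\cos\varphi)|\,d\varphi\le2e^{An}$. Hence the coefficients of $P$ in the Chebyshev basis $(T_k)$ are bounded by $4e^{An}$. Since $|T_k(\zeta)|\le(|\zeta|+\sqrt{1+|\zeta|^2})^k\le e^{k|\zeta|}$, the maximum principle for $P(\zeta)/\zeta^n$ on the disc of radius $Bn^{-\alpha}$ yields
\[
|P(n^{-\alpha})|\le B^{-n}\cdot4(K+1)\,e^{An}\,e^{KBn^{-\alpha}}\le4(K+1)e^{-n}.
\]
The event $\rho=n^{-\alpha}$ has probability at least $1/2$. Testing $f-g$ against $\sigma_1\cdots\sigma_n$ on this event, we obtain
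\[
\mathrm{err}_t\ge\tfrac12\Big(\tfrac12(an^{-\alpha})^\beta-4(K+1)e^{-n}\Big)\ge cK^{-\beta\kappa}
\]
for all $K\ge K_0$, where $K_0$ is a constant. This bound is trivial if $\mathrm{err}_t>1$. Integrating over $t\in[a,2a]$ proves (i) for $K\ge K_0$. For smaller $K$ we use the pair constructed for $K_0$ and decrease $c$.

For (ii), choose $K_1<K_2<\cdots$ with $a_{K_i}\le4^{-i}K_i^{-\beta\kappa}$, and let $\mu=\sum_{i\ge1}2^{-i}\mu_{K_i}\in\mathcal P$. The maps $f\mapsto\mathcal E_{K_i}(f,\mu)/a_{K_i}$ are continuous seminorms on the Banach space $\mathcal H^\beta_1$. By (i), their suprema over the unit ball are at least $c2^i$. The uniform boundedness principle provides an $f$ at which they are unbounded.
\end{proof}

\section{Rates for optimal stopping with signatures}\label{sec:stopping}

Let $\mathbf X$ be a random element of $\Cg([0,T])$ with natural filtration $(\mathcal F_t)$, and let $Z$ be an adapted reward process with $\sup_t|Z_t|\in L^2$. We study the error caused by truncating the signature. Expectations and projections are taken to be exact, so sampling and discretization errors are not included.

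\subsection{The primal method}

Fix exercise dates $0=t_0<\dots<t_N=T$. Let $y_0^N$ be the value of the discrete stopping problem, $\tau_j$ the first optimal stopping time from date $t_j$ on, and $\mathcal C_j=E[Z_{\tau_{j+1}}|\mathcal F_{t_j}]$ the continuation value. Write $\Pi^K_j$ for the orthogonal projection in $L^2$ onto $\{g(\mathbf X|_{[0,t_j]}):g\in\mathcal L^\lambda_K\}$. The signature version \cite[Section 3.2]{BPS} of the Longstaff--Schwartz algorithm \cite{LS} sets $\tau^K_N=T$ and
\[
\tau_j^K=\begin{cases}t_j&\text{if }Z_{t_j}\ge\Pi^K_jZ_{\tau^K_{j+1}},\\ \tau^K_{j+1}&\text{otherwise.}\end{cases}
\]
Its convergence is shown in \cite{BPS}. The following rate is proved in Appendix \ref{app:stopping}.

\begin{proposition}\label{prop:primal}
Let $\lambda$ be admissible, and suppose that $\mathcal C_j=f_j(\mathbf X|_{[0,t_j]})$ with $\|f_j\|_{L,\beta}\le B$ for all $j<N$. Then
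\[
0\le y_0^N-E[Z_{\tau^K_0}]\le C\,2^NB\,\big\|R(\mathbf X)^{\beta(L+\alpha)}\big\|_{L^2}\,K^{-\beta\kappa}.
\]
\end{proposition}

\subsection{The dual method}

Assume now that $Z$ is continuous and that the filtration is generated by an $m$-dimensional Brownian motion $W$. By Rogers \cite{Ro}, $y_0$ is the infimum of $E[\sup_t(Z_t-\mathsf M_t)]$ over all square-integrable martingales $\mathsf M$ with $\mathsf M_0=0$. Following \cite[Section 3.3]{BPS}, let $y_0^K$ be the infimum over the martingales $\sum_{i=1}^m\int_0^\cdot g^i(\mathbf X|_{[0,s]})\,dW^i_s$ with $g^i\in\mathcal L^{\lambda_*}_K$. Here the coefficients do not depend on time.

\begin{proposition}\label{prop:dual}
Suppose that some optimal martingale has integrands $f^i(\mathbf X|_{[0,s]})$ with $\|f^i\|_{L,\beta}\le B$. Then, with $\gamma=\max\{L+\alpha,2/\alpha\}$,
\[
0\le y_0^K-y_0\le C\sqrt m\,B\,\big\|R(\mathbf X)^{\beta\gamma}\big\|_{L^2}\,K^{-\beta\kappa}.
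\]
\end{proposition}

\section{Examples}\label{sec:examples}

\subsection{A straight line with log-normal slope}

Let $d=1$, and let $\mu$ be the law of the time-augmented lift of $X_s=Vs$, where $\log V$ is standard normal. All moments of $R$ are finite. At a fixed time, every linear functional of the classical signature is a polynomial in $V$. The bounded variable $\sin(2\pi\log V)$ is orthogonal to all such polynomials, see Heyde \cite{He}. The classical functionals are therefore not dense in any $L^p(\widehat\mu)$, and Theorem \ref{thm:main} has no analogue without normalization.

The standard normalization restores density. With constant coefficients, however, it does not give a polynomial rate, even for the running time. The proof is in Appendix \ref{app:slow}.

\begin{proposition}\label{prop:slow}
Let $\lambda$ be as in Example \ref{ex:CO}, and let $f(\x)=t(\x)$. Then for all $K\ge2$ and $g\in\mathcal L^\lambda_K$,
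\[
\|f-g\|_{L^1(\widehat\mu)}\ge\frac{T^2}{32}\,P(V\ge C\log K).
\]
The right-hand side decays more slowly than any negative power of $K$.
\end{proposition}

In contrast, $f\in\mathcal H^1_1$, so that $\lambda_*$ gives the rate $K^{-\kappa}$ by Corollary \ref{cor:Lp}.

\subsection{Bermudan options in the Black--Scholes model}

Let $X$ be a scalar geometric Brownian motion, with the Stratonovich lift of $(t,X_t)$ and $\alpha\in(1/3,1/2)$. Passing to the limit in \eqref{eq:scalar} gives $R(\mathbf X)\le1+T^{1-\alpha}+\|X\|_\alpha$, where $\|X\|_\alpha$ is the H\"older seminorm. So $R(\mathbf X)$ has all moments.

Let $Z_{t_j}=\Phi_j(X|_{[0,t_j]})$, where each $\Phi_j$ is bounded and Lipschitz for the supremum norm. Put options on the price, on its average and on its minimum are of this type. The continuation values are given by $U_N=\Phi_N$ and
\[
f_j(x)=E\big[U_{j+1}(x^+)\big],\qquad U_j=\max\{\Phi_j,f_j\},
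\]
where $x^+$ equals $x$ on $[0,t_j]$, and $x^+_s=x_{t_j}X_s/X_{t_j}$ on $[t_j,t_{j+1}]$. Since $E\sup_{s\ge t_j}X_s/X_{t_j}<\infty$, backward induction shows that every $f_j$ is bounded and Lipschitz. Proposition \ref{prop:primal} applies with $L=\beta=1$. Letting $\alpha\uparrow1/2$, we find for every admissible normalization and fixed exercise dates that
\[
y_0^N-E[Z_{\tau_0^K}]=O(K^{-\rho})\qquad\text{for every }\rho<1/3 .
\]

\appendix
\section{Technical details for Sections \ref{sec:stopping} and \ref{sec:examples}}

\subsection{Proofs in Section \ref{sec:stopping}}\label{app:stopping}

\begin{proof}[Proof of Proposition \ref{prop:primal}]
We use the error recursion of Cl\'ement et al.\ \cite{CLP}, as in \cite[Appendix A.1]{BPS}. Let $\mathcal C^K_j=E[Z_{\tau^K_{j+1}}|\mathcal F_{t_j}]$, $\mathcal D_j=E[Z_{\tau_j}-Z_{\tau^K_j}|\mathcal F_{t_j}]$ and $e_j=\|\mathcal D_j\|_{L^2}$. Then $e_N=0$, $\|\mathcal C_j-\mathcal C^K_j\|_{L^2}\le e_{j+1}$, and
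\[
\mathcal D_j=(Z_{t_j}-\mathcal C_j)\big(1_{\{\tau_j=t_j\}}-1_{\{\tau^K_j=t_j\}}\big)+(\mathcal C_j-\mathcal C^K_j)1_{\{\tau^K_j>t_j\}} .
\]
If the first two indicators differ, then $Z_{t_j}$ lies between $\mathcal C_j$ and $\Pi^K_j\mathcal C^K_j$. Hence
\[
e_j\le\|\mathcal C_j-\Pi_j^K\mathcal C^K_j\|_{L^2}+e_{j+1}\le\|\mathcal C_j-\Pi^K_j\mathcal C_j\|_{L^2}+2e_{j+1},
\]
and so $e_0\le2^N\max_j\|\mathcal C_j-\Pi^K_j\mathcal C_j\|_{L^2}$. At the fixed time $t_j$, the spaces $\mathcal L^\lambda_K$ and $\widetilde{\mathcal L}^\lambda_K$ coincide. The claim now follows from Theorem \ref{thm:main}(b).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
The lower bound follows from Rogers' formula. Apply Theorem \ref{thm:main}(a) to $f^i/B$, and let $g^i$ be $B$ times the resulting approximant. By Doob's inequality and the It\^o isometry,
\[
y_0^K-y_0\le2\Big(\sum_{i=1}^mE\int_0^T\big|(f^i-g^i)(\mathbf X|_{[0,s]})\big|^2ds\Big)^{1/2},
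\]
and we conclude by \eqref{eq:main}.
\end{proof}

\subsection{Proofs in Section \ref{sec:examples}}\label{app:slow}

\begin{proof}[Proof of Proposition \ref{prop:slow}]
Fix a slope $v$, and let $\bar v=\sqrt{1+v^2}$ and $e=(1,v)/\bar v$. The signature at time $t$ is $\exp(t\bar ve)$, and
\[
\|\exp(ue)\|^2=I(u):=\sum_{k\ge0}\frac{u^{2k}}{(k!)^2}=\frac1\pi\int_0^\pi e^{2u\cos\varphi}\,d\varphi .
\]
The robust signature is thus $\exp(a(t\bar v)e)$, where $I\circ a=\psi\circ I$. Let $u_0>0$ solve $I(u_0)=A_0$. For $u\le u_0$ we have $a(u)=u$. For $u\ge u_0$, using $I'\le2I$, $I(u)\ge\cosh u$ and $I'(a(u))\ge I'(u_0)$, we find
\[
0<a'(u)=\Big(\frac{A_0}{I(u)}\Big)^{1+b_0}\frac{I'(u)}{I'(a(u))}\le Ce^{-b_0u}.
\]
After enlarging $C$, this bound holds for all $u\ge0$.

Along this path, $g$ is of the form $g(t)=P(a(t\bar v))$ with a polynomial $P$ of degree at most $K$. We claim that $\int_0^T|t-g(t)|\,dt\ge T^2/32$ if $v\ge C\log K$. We may assume that the integral is at most $T^2$. A change of variables then gives $\int_0^{a(T\bar v)}|P|\le C\bar v$.

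On an interval of length $l$, the inequalities of Markov and Nikolskii \cite[Chapter 4]{DL} give $\sup|P'|\le CK^4l^{-2}\int|P|$. Here $l=a(T\bar v)\ge a(T)$. For $t\in[T/2,T]$ it follows that
\[
|g'(t)|\le CK^4\bar v^2e^{-b_0T\bar v/2}\le\tfrac12,
\]
provided $v\ge C\log K$ with $C$ large. Then $t-g(t)$ has derivative at least $1/2$ on an interval of length $T/2$, so its $L^1$-norm there is at least $T^2/32$. It remains to integrate over the law of $V$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{ABPR} E. Abi Jaber, D. Bastide, R. P\'echeul and C. Rey. Convergence rates for truncated and discretised signature expansions. arXiv:2611.16087, 2026.
\bibitem{BK} C. Bayer and J. Kellermann. Statistical guarantees for signature kernel ridge regression. arXiv:2611.17934, 2026.
\bibitem{BPS} C. Bayer, L. Pelizzari and J. Schoenmakers. Primal and dual optimal stopping with signatures. \emph{Finance Stoch.} 29, 2025. First version on arXiv, December 2023.
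\bibitem{BNRW} H. Buhrman, I. Newman, H. R\"ohrig and R. de Wolf. Robust polynomials and quantum algorithms. \emph{Theory Comput. Syst.} 40, 2007.
\bibitem{CP} M. Ceylan and D. J. Pr\"omel. Global universal approximation with Brownian signatures. arXiv:2512.16396, 2025.
\bibitem{CFL} I. Chevyrev, E. Ferrucci, D. Lee, T. Lyons, H. Oberhauser and N. Tapia. Orthogonal polynomials on path-space. arXiv:2602.18808, 2026.
\bibitem{CO} I. Chevyrev and H. Oberhauser. Signature moments to characterize laws of stochastic processes. \emph{J. Mach. Learn. Res.} 23, 2022.
\bibitem{CLP} E. Cl\'ement, D. Lamberton and P. Protter. An analysis of a least squares regression method for American option pricing. \emph{Finance Stoch.} 6, 2002.
\bibitem{CST} C. Cuchiero, P. Schmocker and J. Teichmann. Global universal approximation of functional input maps on weighted spaces. arXiv:2306.03303, 2023.
\bibitem{DL} R. A. DeVore and G. G. Lorentz. \emph{Constructive Approximation}. Springer, 1993.
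\bibitem{Fe} P. M. Fenwick. A new data structure for cumulative frequency tables. \emph{Softw. Pract. Exp.} 24, 1994.
\bibitem{He} C. C. Heyde. On a property of the lognormal distribution. \emph{J. Roy. Statist. Soc. Ser. B} 25, 1963.
\bibitem{HSS} B. Horvath, W. Su, W. Su, B. Wang and R. Zhang. How fast do signatures learn? Statistical theory and applications for path regression. arXiv:2607.17865, 2026.
\bibitem{LS} F. A. Longstaff and E. S. Schwartz. Valuing American options by simulation: a simple least-squares approach. \emph{Rev. Financ. Stud.} 14, 2001.
\bibitem{Ly} T. Lyons. Differential equations driven by rough signals. \emph{Rev. Mat. Iberoam.} 14, 1998.
\bibitem{LX} T. Lyons and W. Xu. Inverting the signature of a path. \emph{J. Eur. Math. Soc.} 20, 2018.
\bibitem{MP} M. Minsky and S. Papert. \emph{Perceptrons}. MIT Press, 1969.
\bibitem{NS} D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In \emph{On Approximation Theory}. Birkh\"auser, 1964.
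\bibitem{Ro} L. C. G. Rogers. Monte Carlo valuation of American options. \emph{Math. Finance} 12, 2002.
\bibitem{SA} A. Schell and R. Alaifari. Nonparametric regression of stochastic processes via signatures. Preprint, ETH Z\"urich, 2023.
\bibitem{Sh} A. A. Sherstov. Making polynomials robust to noise. \emph{Theory Comput.} 9, 2013.
\bibitem{Yu} V. A. Yudin. The multidimensional Jackson theorem. \emph{Math. Notes} 20, 1976.
\end{thebibliography}

\end{document}
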